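# Echoes and the order of the dG(0) method for optimal control of a linear fluid-structure interaction problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an optimal control problem for the Stokes equations coupled with the wave equation. Control and observation act in the fluid, and time is discretized by the piecewise constant Galerkin method with uniform step $k$. For square integrable desired states, the optimal control has one time derivative, which in the parabolic case yields an error of order $k$. We show that this estimate can fail for the coupled problem. For distributed controls, the worst-case error is exactly of order $k^{3/4}$ once the time horizon exceeds the travel time of a transversally reflected ray in the solid that leaves and returns to the interface perpendicularly. For smooth geometries, the order is $k$ for horizons shorter than the first perpendicular return of a generalized ray. We compute the critical horizon for smooth convex cavities and for smooth immersed convex bodies with positive curvature.

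**Keywords** fluid-structure interaction, optimal control, discontinuous Galerkin method, lower error bounds, Gaussian beams

**Mathematics Subject Classification** 49M25, 65M15, 74F10

## 1 Introduction

Failer, Meidner, and Vexler [9] introduced a symmetric monolithic formulation of a linear fluid-structure interaction (FSI) problem. With it, they derived optimality systems and proved that time-dependent optimal controls belong to $H^1(I)$. The formulation is designed for Galerkin discretizations, and they propose as future work to carry over the numerical analysis of parabolic control problems. The basic result of that analysis [15] is that the piecewise constant discontinuous Galerkin method dG(0) has temporal error $O(k)$ for every square integrable desired state.

The error estimates for FSI problems known to us are of a different kind. In [5,6,8,10], they are derived under smoothness assumptions on the solution. Peralta and Kunisch [20] estimate the error for a control problem with delay after a parabolic regularization. Order reduction for rough data is classical for general semigroups [4] and for convolution quadrature [13]. These results do not decide what happens when the hyperbolic component is neither forced nor observed.

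In this paper, we determine how far the parabolic estimate extends in that case. We study the problem

$$\min\ \frac12\int_I\|v-v_d\|^2_{L^2(\Omega_f)}\,dt+\frac\alpha2\|q\|_Q^2$$

subject to $q_a\le q\le q_b$ and

$$\begin{cases}\rho_f\partial_tv-\nu\Delta v+\nabla p=Bq,\quad \operatorname{div}v=0&\text{in }\Omega_f\times I,\\ \rho_s\partial_{tt}u-\mu\Delta u=0&\text{in }\Omega_s\times I,\\ \nu\partial_{n_f}v-pn_f+\mu\partial_{n_s}u=0,\quad v=\partial_tu&\text{on }\Gamma_i\times I,\end{cases}\tag{1.1}$$

with zero initial data and zero Dirichlet data on $\partial\Omega$. Here $I=(0,T)$, $\alpha>0$, and $-\infty\le q_a<0<q_b\le\infty$. The bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$, is divided into Lipschitz domains $\Omega_f,\Omega_s$ with interface $\Gamma_i$ and outer boundaries $\Gamma_f,\Gamma_s$. We call the geometry *smooth* if these three sets are disjoint compact $C^\infty$ hypersurfaces without boundary. One of $\Gamma_f,\Gamma_s$ may be empty.

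The optimal control still has one time derivative, so piecewise constants approximate it to first order. Whether dG(0) attains this order depends on *echoes*, that is, rays in the solid which leave and return to $\Gamma_i$ perpendicularly. Let $T^*$ be the first echo time for transversally reflected rays, and let $T_*\le T^*$ be the one for generalized rays. For distributed controls and desired states in $L^2$, we obtain the following worst-case errors of the control.

| Geometry | Horizon | Error |
|---|---|---|
| Lipschitz, with the extension property of Section 2 | any $T$ | at most $Ck^{3/4}$ |
| the same | $T>T^*$ | exactly of order $k^{3/4}$ |
| smooth | $T<T_*$ | exactly of order $k$ |

For a smooth convex fluid cavity, both times equal twice the smallest wall thickness divided by the wave speed. For $T>T^*$, the loss of order also occurs for an unconstrained problem with one fixed $L^2$ actuator and one fixed desired state.

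The exponent arises as follows. A force of frequency $\tau$ in the viscous boundary layer emits a beam of width $\tau^{-1/2}$ into the solid. If the beam returns perpendicularly, it produces a fluid velocity of relative size $\tau^{-3/2}$. The scheme damps this beam once $\tau$ is a large multiple of $k^{-1/2}$.

Several tools come from earlier work. Stokes estimates are combined with hidden regularity [12] in [1], and Muha [19] reduces a one-dimensional heat-wave system to an interface equation. We use Lubich's operational calculus [13] and Gaussian beams [21], which Zhang and Zuazua [22] applied to the decay of heat-wave systems. Melenk and Rieder [16] split off the leading term of the Dirichlet-to-Neumann map to analyze convolution quadrature. To our knowledge, the lower bound and the dependence of the order on the horizon are new.

Section 2 contains the upper bound on Lipschitz domains. In Section 3, we treat the state equation before and after the first echo. Section 4 gives the main result for the control problem.

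## 2 The linear FSI problem and its time discretization

We use the spaces

$$H_f=L^2(\Omega_f)^d,\qquad V=H_0^1(\Omega)^d,\qquad V_f=\{v\in H^1(\Omega_f)^d\mid v=0\text{ on }\Gamma_f\}.$$

The subspaces of fields that are solenoidal in $\Omega_f$ are $V_{\rm div}$ and $V_{f,\rm div}$. We put $X^s=H^s(I;H_f)$ and $X=X^0$. Inner products on the subdomains and on $\partial\Omega_s$ are $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$, and $\langle\cdot,\cdot\rangle$, and double brackets include integration in time. The norm of $H^r(\partial\Omega_s)^d$ is $|\cdot|_r$. Spaces are complexified where necessary.

Throughout, we assume the *extension property* that every $v\in V_f$ extends to an element of $V$. It holds, for example, in smooth geometries. The trace of the extension on $\partial\Omega_s$ is denoted by $\gamma v$. By the open mapping theorem, $|\gamma v|_{1/2}\le C\|v\|_{H^1(\Omega_f)}$. We rescale $t$ and $u$ so that the wave speed is one, that is, $\rho_s=\mu$.

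For $f\in X$, the state equation is

$$\begin{aligned}\rho_f(\partial_tv,\varphi)_f+\nu(\nabla v,\nabla\varphi)_f+\mu(\partial_tv,\varphi)_s+\mu(\nabla u,\nabla\varphi)_s&=(f,\varphi)_f\quad\forall\varphi\in V_{\rm div},\\ \partial_tu&=v\quad\text{in }\Omega_s,\end{aligned}\tag{2.1}$$

with zero initial data. It has a unique finite energy solution [7], and we write $Sf=v|_{\Omega_f}$.

Let $T/k\in\mathbb N$. The dG(0) method replaces $\partial_t$ in (2.1) by the backward difference quotient and $f$ by its mean $f^n$ over $((n-1)k,nk)$. This is the scheme produced by the symmetric formulation of [9] with solenoidal test functions. Its piecewise constant fluid velocity is $S_kf$. The step $k$ is always sufficiently small, and constants $c,C>0$ do not depend on it.

### 2.1 Known results

**Proposition 2.1** (Nečas and Rellich; see [14, Chapter 4] and [18]) *There is a smooth real vector field $\mathbf m$ such that every $w\in H^1(\Omega_s)^d$ with $\Delta w\in L^2(\Omega_s)^d$ and trace $\phi\in H^1(\partial\Omega_s)^d$ satisfies*

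$$|\partial_{n_s}w|_0^2\le C\big(|\phi|_1^2+\|\nabla w\|_s^2+|\operatorname{Re}(\Delta w,\mathbf m\cdot\nabla w)_s|\big).$$

For smooth geometries, *generalized rays* are the compressed generalized bicharacteristics of $\Box=\partial_{tt}-\Delta$ in $\mathbb R\times\overline\Omega_s$, parametrized by time. They move with unit speed, are straight in $\Omega_s$, and obey the reflection law at transversal contacts. At the boundary, $\omega$ and $\xi$ denote the temporal and tangential frequencies.

**Proposition 2.2** (Melrose and Sjöstrand [17]; see [11, Sections 24.3 and 24.5]) *Let the geometry be smooth.*

*a) Let $\Box w=0$, let $w$ vanish in the distant past, and let its Dirichlet data $\phi\in L^2$ have compact support. Every point of $\operatorname{WF}(\partial_{n_s}w)$ later than $\operatorname{supp}\phi$ is joined to a point of $\operatorname{WF}(\phi)$ by a generalized ray.*

*b) On a compact time interval, the generalized rays with $|\omega|=1$ form a compact set under uniform convergence.*

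*c) If $\Omega_s$ is convex with positive curvature, a ray starting transversally has only transversal reflections, finitely many in finite time.*

**Proposition 2.3** (see [3, Chapter IV]) *Let the geometry be smooth, $f\in H_f$, and $v\in V_{f,\rm div}$. If $\nu(\nabla v,\nabla\varphi)_f=(f,\varphi)_f$ for all $\varphi\in V_{f,\rm div}$, then $\|v\|_{H^2(\Omega_f)}\le C(\|f\|_f+\|v\|_f)$.*

### 2.2 Expansion of the transfer function

Let $\operatorname{Re}\lambda\ge1$. Define $\mathcal N(\lambda)\phi=\partial_{n_s}w$, where $\lambda^2w-\Delta w=0$ in $\Omega_s$ and $w=\phi$ on $\partial\Omega_s$. Set

$$[\phi]_\lambda=|\phi|_0+|\lambda|^{-1/2}|\phi|_{1/2}.$$

We need the following form of hidden regularity.

**Lemma 2.1** *If $w\in H^1(\Omega_s)^d$ has trace $\phi$ and $\lambda^2w-\Delta w=g$, then*

$$|\partial_{n_s}w|_0\le C\big(|\phi|_1+|\lambda||\phi|_0+\|g\|_s\big)\tag{2.2}$$

*whenever the right-hand side is finite. Moreover,*

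$$|\lambda^{-1}\langle\mathcal N(\lambda)\phi,\psi\rangle|\le C[\phi]_\lambda[\psi]_\lambda.\tag{2.3}$$

*Proof* Put $\sigma=\operatorname{Re}\lambda$ and $E^2=\|\nabla w\|_s^2+|\lambda|^2\|w\|_s^2$. Testing with $\lambda w$ gives

$$\sigma E^2\le\|g\|_s^2+2|\lambda||\phi|_0|\partial_{n_s}w|_0.$$

We insert $\Delta w=(2\sigma\lambda-|\lambda|^2)w-g$ in Proposition 2.1 and integrate the term containing $|\lambda|^2$ by parts. This yields

$$|\partial_{n_s}w|_0^2\le C\big(|\phi|_1^2+|\lambda|^2|\phi|_0^2+\sigma E^2+\|g\|_s^2\big),$$

and Young's inequality proves (2.2).

Thus $\mathcal N(\lambda)$ is uniformly bounded from $H^1$, normed by $|\phi|_1+|\lambda||\phi|_0$, into $L^2$. Since $\mathcal N(\lambda)^*=\mathcal N(\bar\lambda)$, duality and interpolation at the midpoint give (2.3). □

For a polynomially bounded analytic symbol $G$ on a right half-plane, $G(\partial_t)$ denotes the causal convolution whose kernel has Laplace transform $G$. Plancherel's theorem gives

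$$\|G(\partial_t)\|_{X\to X}\le e^{\sigma T}\sup_{\operatorname{Re}\lambda=\sigma}\|G(\lambda)\|.\tag{2.4}$$

In the same way, (2.2) and causality show that on bounded time intervals and for zero initial data,

$$\|\partial_{n_s}w\|_{L^2(\Sigma)}\le C\big(\|w\|_{H^1(\Sigma)}+\|\Box w\|_{L^2}\big),\tag{2.5}$$

where $\Sigma$ is the lateral boundary of the solid.

On $V_{f,\rm div}$, we define

$$a_\lambda(v,\varphi)=\rho_f\lambda(v,\varphi)_f+\nu(\nabla v,\nabla\varphi)_f,\qquad b_\lambda(v,\varphi)=\mu\lambda^{-1}\langle\mathcal N(\lambda)\gamma v,\gamma\varphi\rangle.$$

Transforming (2.1) and eliminating the solid, we find $S=F(\partial_t)$, where $v=F(\lambda)f$ solves $(a_\lambda+b_\lambda)(v,\varphi)=(f,\varphi)_f$. Let $F_0(\lambda)$ be the solution operator for $a_\lambda$ alone.

We call an analytic symbol $G$ with values in $\mathcal L(H_f)$ *regular* if

$$\|G(\lambda)\|\le C|\lambda|^{-1},\qquad\|G'(\lambda)\|\le C|\lambda|^{-2}\qquad(\operatorname{Re}\lambda\ge2).$$

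**Lemma 2.2** *We have $F=F_0+F_1+F_2$, where*

$$(F_1(\lambda)f,g)_f=-b_\lambda\big(F_0(\lambda)f,F_0(\bar\lambda)g\big)\tag{2.6}$$

*and $\|F_j(\lambda)\|\le C|\lambda|^{-1-j/2}$ for $\operatorname{Re}\lambda\ge1$. The symbol $F_0+F_2$ is regular.*

*Proof* Let $\|v\|_\lambda^2=|\lambda|\|v\|_f^2+\|\nabla v\|_f^2$. The multiplicative trace inequality and (2.3) give

$$[\gamma v]_\lambda\le C|\lambda|^{-1/4}\|v\|_\lambda,\qquad|b_\lambda(v,\varphi)|\le C|\lambda|^{-1/2}\|v\|_\lambda\|\varphi\|_\lambda.\tag{2.7}$$

We have $|a_\lambda(v,v)|\ge c\|v\|_\lambda^2$. The same holds for $a_\lambda+b_\lambda$, by (2.7) for large $|\lambda|$ and by $\operatorname{Re}b_\lambda(v,v)\ge0$ for bounded $|\lambda|$. Hence $v=F(\lambda)f$ and $v_0=F_0(\lambda)f$ satisfy

$$\|v\|_\lambda+\|v_0\|_\lambda\le C|\lambda|^{-1/2}\|f\|_f,\qquad\|v-v_0\|_\lambda\le C|\lambda|^{-1}\|f\|_f.$$

With $z=F_0(\bar\lambda)g$, we obtain

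$$(v-v_0,g)_f=a_\lambda(v-v_0,z)=-b_\lambda(v_0,z)-b_\lambda(v-v_0,z).$$

The bounds now follow from (2.7). Regularity follows from $F_0'=-\rho_fF_0^2$ and Cauchy's estimate for $F_2$. □

In particular, $S:X\to X^1$ is bounded and $(Sf)(0)=0$.

### 2.3 Error estimate on Lipschitz domains

Put

$$\lambda_k=\frac{1-e^{-k\lambda}}k,\qquad G^{(k)}(\lambda)=\frac{\lambda_k}\lambda G(\lambda_k).$$

For $\sigma=\operatorname{Re}\lambda\ge0$, we have

$$|\lambda_k-\lambda|\le\tfrac12k|\lambda|^2,\qquad|\lambda_k|\le\min(|\lambda|,2/k),\qquad\operatorname{Re}\lambda_k\ge\frac{1-e^{-k\sigma}}k\ge\sigma-\tfrac12k\sigma^2.\tag{2.8}$$

**Lemma 2.3** *a) It holds that $\|S_k-F^{(k)}(\partial_t)\|_{X\to X}\le Ck$.*

*b) If $G$ is regular, then $\|(G-G^{(k)})(\partial_t)\|_{X\to X}\le Ck$.*

*c) The same bound holds if $\|G(\lambda)\|\le C|\lambda|^3e^{-T'\operatorname{Re}\lambda}$ for $\operatorname{Re}\lambda\ge2$ and some $T'>T$.*

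*Proof* a) Write $F((1-\zeta)/k)=\sum_jW_j\zeta^j$. Taking generating functions in the scheme gives $v^n=\sum_jW_jf^{n-j}$ in $\Omega_f$. Since $\lambda_k/\lambda$ is the symbol of averaging over $(t-k,t)$, the function $w=F^{(k)}(\partial_t)f$ satisfies $w(nk)=v^n$. The symbol $\lambda F^{(k)}(\lambda)$ is uniformly bounded for $\operatorname{Re}\lambda\ge3$. Therefore

$$\|w-S_kf\|_X\le k\|\partial_tw\|_X\le Ck\|f\|_X.$$

b) Let $\operatorname{Re}\lambda=3$ and $H(z)=zG(z)$, so that

$$G(\lambda)-G^{(k)}(\lambda)=\lambda^{-1}\big(H(\lambda)-H(\lambda_k)\big).\tag{2.9}$$

For $k|\lambda|\ge1$, this is $O(k)$ because $H$ is bounded. For $k|\lambda|\le1$, the segment from $\lambda$ to $\lambda_k$ lies in $\{\operatorname{Re}z\ge2,\ |z|\ge|\lambda|/2\}$. There $\|H'\|\le C/|\lambda|$, and (2.8) again gives $O(k)$. We conclude by (2.4).

c) The kernel of $G$ is supported in $[T',\infty)$, so $G(\partial_t)$ vanishes on $X$. For $G^{(k)}$, (2.4) and (2.8) with $\sigma=k^{-1/2}$ give the bound $Ck^{-3}\exp(-(T'-T)k^{-1/2})$. □

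Since $F(\lambda)^*=F(\bar\lambda)$, the kernel of $F$ and the weights $W_j$ are self-adjoint. Thus $S^*$ and $S_k^*$ arise from $S$ and $S_k$ by reversing time, and they obey the same estimates.

**Theorem 2.1** *For every $T>0$ and $0\le s<1/2$, we have $\|S-S_k\|_{X^s\to X}\le Ck^{3/4+s/2}$.*

*Proof* By Lemmas 2.2 and 2.3, only $G=F_1$ remains to be considered. In this case $H$ and $H'$ are $O(|z|^{-1/2})$ for $\operatorname{Re}z\ge2$. For $k|\lambda|\le1$, (2.9) is therefore bounded by

$$C|\lambda|^{-3/2}\min(1,k|\lambda|^2)\le Ck^{3/4+s/2}|\lambda|^s.$$

For $k|\lambda|\ge1$, it is $O(k)$. Extension by zero is bounded on $H^s$ for $s<1/2$, so Plancherel's theorem proves the assertion. □

## 3 The influence of echoes

### 3.1 Echo times

An *echo* is a polygonal path with vertices $x^0,\dots,x^J\in\partial\Omega_s$, $J\ge1$, with the following properties:

1. Its open edges lie in $\Omega_s$. The boundary is smooth near the vertices, and the edges meet it transversally.
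2. The reflection law holds at $x^1,\dots,x^{J-1}$.
3. The points $x^0,x^J$ lie in $\Gamma_i\setminus\partial\Omega$, and the path is perpendicular to $\Gamma_i$ at both.

Let $T^*$ be the infimum of the lengths of echoes. For smooth geometries, let $T_*$ be the infimum of the positive durations of generalized rays that begin and end over $\Gamma_i$ with $\xi=0$. A perpendicular ray first crosses a collar of $\Gamma_i$, so $0<T_*\le T^*$.

**Lemma 3.1** *Let the geometry be smooth.*

*a) If $\Gamma_s\ne\emptyset$, then $T^*<\infty$.*

*b) If $\Gamma_f=\emptyset$ and $\Omega_f$ is convex, then $T_*=T^*=2\operatorname{dist}(\Gamma_i,\Gamma_s)$.*

*c) If $\Gamma_s=\emptyset$ and $\Omega_s$ is convex with positive curvature, then $T_*=T^*$ is the minimal width $w$ of $\Omega_s$.*

*Proof* a) A shortest path in $\overline\Omega_s$ from $\Gamma_i$ to $\Gamma_s$ meets the boundary only at its ends. It is therefore a segment perpendicular at both ends. Traversed forth and back, it is an echo.

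b) This segment now has length $\operatorname{dist}(\Gamma_i,\Gamma_s)$. By convexity, every ray leaving $\Gamma_i$ perpendicularly must reach $\Gamma_s$ before it returns.

c) We adapt the translation argument of [2]. The largest ball about the origin in $\overline\Omega_s-\overline\Omega_s$ has radius $w$. A point of contact gives a chord of length $w$ that is perpendicular at both ends, so $T^*\le w$.

By Proposition 2.2 c), it remains to exclude an echo of length $L<w$. Write its edges as $l_je_j$ with $|e_j|=1$. Choose $y_j$ with $y_j,\,y_j+we_j\in\overline\Omega_s$, and choose $y\in\Omega_s$. Translation by

$$a=\sum_j\frac{l_j}wy_j+\Big(1-\frac Lw\Big)y-x^0$$

moves every vertex into the open set $\Omega_s$. Hence $a\cdot n_s(x^j)<0$ for all $j$. On the other hand, summing the changes of direction gives $\sum_{j=0}^Jc_jn_s(x^j)=0$ with all $c_j>0$, a contradiction. □

### 3.2 First order before the first echo

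In this subsection, the geometry is smooth. We restrict $D(\lambda)=\mathcal N(\lambda)-\lambda$ to functions on $\Gamma_i$, and $\|\cdot\|_{0,r}$ is the norm of $L^2(\mathbb R;H^r(\Gamma_i)^d)$. The point of the next estimate is that its right-hand side contains no time derivative.

**Lemma 3.2** *Let $T_1<T_*$. For all $\phi,\psi\in C_c^\infty((0,T_1)\times\Gamma_i)^d$,*

$$|\langle\!\langle D(\partial_t)\phi,\psi\rangle\!\rangle|\le C\big(\|\phi\|_{0,1}\|\psi\|_{0,0}+\|\phi\|_{0,0}\|\psi\|_{0,1}\big).$$

*Proof* We begin with short times. Take normal coordinates $(r,y)\in[0,2\delta_0)\times\Gamma_i$ in the solid, with volume element $j\,dr\,dy$ and $j|_{r=0}=1$. For a time $\delta_0$ after its data start, the wave $w$ with boundary values $\phi$ stays in this collar. The function $U=j^{1/2}w$ solves

$$(\partial_t-\partial_r)Y-\operatorname{div}_\Gamma(\mathsf G\nabla_\Gamma U)=\mathsf VU,\qquad Y=(\partial_t+\partial_r)U,$$

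with smooth coefficients and symmetric positive definite $\mathsf G$. Let

$$\mathcal E(t)=\iint\big(|Y|^2+\mathsf G\nabla_\Gamma U:\nabla_\Gamma\bar U+|U|^2\big)\,dy\,dr.$$

Testing with $Y$ gives $\mathcal E'+\big|Y|_{r=0}\big|_0^2\le C\mathcal E+C|\phi|_1^2$. Since $Y|_{r=0}=-D(\partial_t)\phi+\frac12(\partial_rj)\phi$, Gronwall's lemma bounds the $L^2$ norm of $D(\partial_t)\phi$ on this time interval by $C\|\phi\|_{0,1}$.

By a partition of unity in time, we may assume that $\phi$ and $\psi$ are supported in closed intervals $J_1,J_2\subset[0,T_1]$ of length at most $\delta_0/8$. If $\max J_2-\min J_1\le\delta_0$, the preceding bound and causality apply. Otherwise, there are open intervals $J_l'\supset J_l$ with $J_2'-J_1'\subset[\delta_0/2,T_2]$ for some $T_2<T_*$. The term $\partial_t\phi$ then does not contribute.

By Proposition 2.2 b), there is $\varepsilon>0$ such that no ray with duration in $[\delta_0/2,T_2]$ joins two points of the cone $\{|\xi|\le\varepsilon|\omega|\}$ over $\Gamma_i$. Choose pseudodifferential operators $A_l$ of order zero with microsupport in this cone and kernels compactly supported in $(J_l'\times\Gamma_i)^2$. We take them microlocally equal to the identity near $\{t\in J_l,\ \xi=0\}$. Since $\Delta_\Gamma$ is elliptic where $\xi\ne0$,

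$$\|(1-A_1)\phi\|_{H^1(\mathbb R\times\Gamma_i)}\le C\|\phi\|_{0,1},$$

and likewise for $\psi$. With $\mathcal N=\mathcal N(\partial_t)$, we write

$$\langle\!\langle\mathcal N\phi,\psi\rangle\!\rangle=\langle\!\langle\mathcal N(1-A_1)\phi,\psi\rangle\!\rangle+\langle\!\langle A_1\phi,\mathcal N^*(1-A_2)\psi\rangle\!\rangle+\langle\!\langle A_2^*\mathcal NA_1\phi,\psi\rangle\!\rangle.$$

The first two terms are estimated by (2.5) and its time reversal. The operator $A_2^*\mathcal NA_1$ is continuous from $L^2$ to $H^{-1}$ by duality. By Proposition 2.2 a), its values have empty wave front set. The closed graph theorem shows that it is bounded on $L^2$, which controls the last term. □

**Theorem 3.1** *If the geometry is smooth and $T<T_*$, then $\|S-S_k\|_{X\to X}\le Ck$.*

*Proof* Fix $T<T'<T_1<T_*$. By (2.2), the kernel of $D$ is $\partial_t^3\kappa$, where $\kappa$ is a continuous causal function with values in $\mathcal L(H^1,L^2)$ and $\|\kappa(t)\|\le Ce^t$.

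Choose real $\chi_1,\chi_2\in C_c^\infty(0,T_1)$ with $\int\chi_1=1$ and $\chi_2=1$ near $\operatorname{supp}\chi_1+[0,T']$. Then

$$\eta(t)=\int\chi_2(t+t')\chi_1(t')\,dt'$$

equals one near $[0,T']$. Let $D_1$ and $D_2$ be the Laplace transforms of $\eta\,\partial_t^3\kappa$ and $(1-\eta)\partial_t^3\kappa$. For $\operatorname{Re}\lambda\ge2$,

$$\|D_2(\lambda)\|_{H^1\to L^2}\le C|\lambda|^3e^{-T'\operatorname{Re}\lambda}.$$

For smooth $\phi,\psi$ on $\Gamma_i$, we have

$$\langle D_1(\lambda)\phi,\psi\rangle=\langle\!\langle D(\partial_t)(e^{\lambda t}\chi_1\phi),e^{-\bar\lambda t}\chi_2\psi\rangle\!\rangle.$$

On the imaginary axis, Lemma 3.2 therefore gives

$$|\langle D_1(\lambda)\phi,\psi\rangle|\le C\big(|\phi|_1|\psi|_0+|\phi|_0|\psi|_1\big).\tag{3.1}$$

The symbol $D_1$ is entire and polynomially bounded for $\operatorname{Re}\lambda\ge0$. By the Phragmén–Lindelöf principle and density, (3.1) holds on this half-plane for all $\phi,\psi\in H^1$.

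Proposition 2.3 gives $\|F_0(\lambda)f\|_{H^2}\le C\|f\|_f$. By the multiplicative trace inequality,

$$|\gamma F_0(\lambda)f|_0\le C|\lambda|^{-3/4}\|f\|_f,\qquad|\gamma F_0(\lambda)f|_1\le C|\lambda|^{-1/4}\|f\|_f.\tag{3.2}$$

We now insert $\lambda^{-1}\mathcal N=1+\lambda^{-1}D_1+\lambda^{-1}D_2$ in (2.6). The first resulting symbol is regular by (3.2) and $F_0'=-\rho_fF_0^2$. The second is $O(|\lambda|^{-2})$ for $\operatorname{Re}\lambda\ge1$ by (3.1) and (3.2), and hence is regular. The third satisfies the hypothesis of Lemma 2.3 c). Lemmas 2.2 and 2.3 complete the proof. □

### 3.3 Lower bound after the first echo

We return to Lipschitz geometries and fix an echo of length $L<T$. We prolong it by a short edge reflected at $x^J$. Choose $\delta>0$ such that $L+\delta<T$ and every edge is longer than $2\delta$. For a real $\chi\in C_c^\infty(0,\delta)$ with $\int\chi^2=1$ and large $\tau$, set

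$$p_0(t)=\chi(t)e^{i\tau t},\qquad p_1(t)=p_0(t-L),\qquad\Lambda_\tau(m)=\int_I(m(\partial_t)p_0)\,\bar p_1\,dt,$$

where $m$ is a scalar symbol. Laplace inversion gives

$$\Lambda_\tau(m)=e^{i\tau L}\int_{\mathbb R}m(3+i\omega)\,\Xi(\omega-\tau)\,d\omega,$$

$$\Xi(\omega)=\frac1{2\pi}\iint e^{(3+i\omega)t'}\chi(t-t')\chi(t-L)\,dt\,dt'.$$

The function $\Xi$ is a Schwartz function with $\int\Xi=\int\chi(t)\chi(t-L)\,dt=0$, so it has a Schwartz primitive. With $Z_\tau=\{3+i\omega\mid|\omega-\tau|\le\tau^{1/2}\}$, it follows that

$$|\Lambda_\tau(m)|\le C\min\Big(\sup_{Z_\tau}|m|,\ \sup_{Z_\tau}|m'|\Big)+O(\tau^{-\infty}).\tag{3.3}$$

Here $m$ may depend on $\tau$, provided that $m$ and $m'$ are bounded on $\operatorname{Re}\lambda=3$ by a fixed polynomial in $\tau+|\lambda|$. This holds in every application below.

Near each of $x^0$ and $x^J$, take Cartesian coordinates $(y,x_d)$ in which $\Omega_f=\{x_d>\beta(y)\}$, with $\beta(0)=0$ and $\nabla\beta(0)=0$. For a Schwartz profile $\Phi:\mathbb R^{d-1}\to\mathbb C^d$, define

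$$\Phi_\tau(y,\beta(y))=\tau^{(d-1)/4}\zeta(y)\Phi(\tau^{1/2}y),$$

where $\zeta$ is a fixed cutoff equal to one near zero. Then $|\Phi_\tau|_{1/2}=O(\tau^{1/4})$, so

$$[\Phi_\tau]_\lambda\to\|\Phi\|_{L^2}\quad\text{uniformly for }\lambda\in Z_\tau.\tag{3.4}$$

Below, $\Phi_\tau$ is centered at $x^0$ and $\Psi_\tau$ at $x^J$. We first transport a profile through the solid.

**Lemma 3.3** *There are Schwartz profiles $\Phi$ and $\Psi\ne0$ such that*

$$\Lambda_\tau\big(\lambda^{-1}\langle\mathcal N(\lambda)\Phi_\tau,\Psi_\tau\rangle\big)\to\|\Psi\|_{L^2}^2\qquad(\tau\to\infty).$$

*Proof* Along edge $j=1,\dots,J+1$, use Cartesian coordinates $(r,z)$, where $r$ continues the arclength of the path and $z$ is transverse. Let

$$\theta_j=r+\tfrac12z\cdot M_j(r)z,\qquad M_j'=-M_j^2,\qquad a_j'=-\tfrac12(\operatorname{tr}M_j)a_j.$$

The matrices $M_j$ are symmetric with negative definite imaginary part. This property is preserved along the edge because $(M_j^{-1})'=\mathrm{Id}$. For a fixed unit vector $e$, define

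$$w_j=\tau^{(d-1)/4}\chi(t-r)a_j(r)e^{i\tau(t-\theta_j)}e,$$

cut off smoothly to a thin tube around the slightly extended edge. By transversality and the choice of $\delta$, the cutoffs cause only exponentially small errors in $\overline\Omega_s$ for $t<L+\delta$. For thin tubes, $w_j$ vanishes in $\overline\Omega_s$ for $t\le0$.

With $A=\chi(t-r)a_j(r)$, the differential equations give

$$\nabla\theta_j\cdot\nabla\theta_j-1=O(|z|^4),\qquad2\partial_tA+2\nabla\theta_j\cdot\nabla A+A\Delta\theta_j=O(|z|^2).$$

Since $|e^{-i\tau\theta_j}|\le e^{-c\tau|z|^2}$, we obtain $\|\Box w_j\|_{L^2}=O(1)$ on $(0,L+\delta)\times\Omega_s$.

We start with $M_1(0)=-i\,\mathrm{Id}$ and $a_1(0)=1$. At $x^j$, $1\le j\le J$, the restrictions of $\theta_j$ and $\theta_{j+1}$ to the boundary agree to first order by the reflection law. The projections of the tangent plane onto the two $z$-planes are invertible. We can therefore choose $M_{j+1}$ so that the Hessians agree too, and its imaginary part is again negative definite. We set $a_{j+1}=-a_j$ at this vertex.

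In boundary coordinates $y$ about $x^j$, the sum $w_j+w_{j+1}$ and its first derivatives in $(t,y)$ are then bounded by

$$C(1+\tau|y|+\tau^2|y|^3)\,\tau^{(d-1)/4}e^{-c\tau|y|^2}.$$

Its $H^1$ norm on this part of the lateral boundary is thus $O(\tau^{1/2})$. Taylor expansion of $\theta_1$ at $x^0$ shows in the same way that the trace of $w=\sum_jw_j$ equals $p_0\Phi_\tau+O(\tau^{1/2})$ in $H^1(\Sigma)$, with a Gaussian profile $\Phi$. By (2.5),

$$\mathcal N(\partial_t)(p_0\Phi_\tau)=\partial_{n_s}w+O(\tau^{1/2})\quad\text{in }L^2(\Sigma).$$

For $L<t<L+\delta$, the beams touch the boundary only near $x^J$, where the incidence is perpendicular. There we have, in $L^2$,

$$\partial_{n_s}w=-2i\tau w_J+O(\tau^{1/2})=i\tau p_1\Psi_\tau+O(\tau^{1/2}),$$

with a nonzero Gaussian profile $\Psi$. This proves the assertion with $(i\tau)^{-1}$ in place of $\lambda^{-1}$. By (2.3), (3.3), and (3.4), the replacement changes the result by $O(\tau^{-1/2})$. □

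Next, we generate such profiles by forces in the fluid. Let $\mathcal D$ consist of the profiles which, in the local frame, have the form $(\Phi',\partial_1\Theta)$ with $\Phi'\in C_c^\infty(\mathbb R^{d-1})^{d-1}$ and $\Theta\in C_c^\infty(\mathbb R^{d-1})$. This set is dense in $L^2(\mathbb R^{d-1})^d$, because an $L^2$ function independent of $y_1$ vanishes.

**Lemma 3.4** *For $\Phi\in\mathcal D$, there are $h_\tau\in H_f$ with*

$$\|h_\tau\|_f\le C\tau^{3/4},\qquad\sup_{\lambda\in Z_\tau}[\gamma F_0(\lambda)h_\tau-\Phi_\tau]_\lambda\to0.$$

*The same holds with $F_0(\bar\lambda)$ in place of $F_0(\lambda)$.*

*Proof* Let $\zeta_0\in C_c^\infty(\mathbb R)$ equal one near zero, and put

$$A=\big(x_d\Phi'(y)-\Theta(y)e_1\big)\zeta_0(x_d),\qquad U=(\partial_dA,-\operatorname{div}_yA),\qquad P=\nu\partial_dU_d.$$

Then $\operatorname{div}U=0$. On $x_d=0$, we have $U=\Phi$ and $\nu\partial_dU-Pe_d=0$. With $\ell=\tau^{-1/2}$, define

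$$w=\ell^{-(d-1)/2}U(x/\ell),\qquad\pi=\ell^{-(d+1)/2}P(x/\ell),\qquad h_\tau=i\tau\rho_fw-\nu\Delta w+\nabla\pi.$$

For large $\tau$, we have $w\in V_{f,\rm div}$, $\|w\|_f=O(\tau^{-1/4})$, and $\|h_\tau\|_f=O(\tau^{3/4})$.

On the relevant part of $\Gamma_i$, $x_d/\ell=O(\ell)$ and $n_f=-e_d+O(\ell)$. Hence the traction $\mathsf t=\nu\partial_{n_f}w-\pi n_f$ satisfies $|\mathsf t|_0=O(1)$. Likewise, $|\gamma w-\Phi_\tau|_0=O(\ell)$ and $|\gamma w-\Phi_\tau|_1=O(1)$. Integration by parts gives

$$a_\lambda(w-F_0(\lambda)h_\tau,\varphi)=\rho_f(\lambda-i\tau)(w,\varphi)_f+\langle\mathsf t,\gamma\varphi\rangle.$$

For $\lambda\in Z_\tau$, the right-hand side is bounded by $C\tau^{-1/4}\|\varphi\|_\lambda$. Coercivity and (2.7) prove the assertion. For $\bar\lambda$, replace $i\tau$ by $-i\tau$. □

**Theorem 3.2** *Let $T>T^*$. There is $K>0$ such that, for $\tau=Kk^{-1/2}$ and all small $k$, some unit vectors $h_\tau,g_\tau\in H_f$ satisfy*

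$$\big|(\!((S-S_k)(p_0h_\tau),p_1g_\tau)\!)_f\big|\ge ck^{3/4}.$$

*In particular, $\|S-S_k\|_{X\to X}\ge ck^{3/4}$.*

*Proof* By (2.3), (3.3), and (3.4), all Schwartz profiles satisfy

$$\limsup_{\tau\to\infty}\big|\Lambda_\tau(\lambda^{-1}\langle\mathcal N(\lambda)\Phi_\tau,\Psi_\tau\rangle)\big|\le C\|\Phi\|_{L^2}\|\Psi\|_{L^2},$$

with $C$ independent of the profiles. We may therefore replace the profiles of Lemma 3.3 by nearby ones in $\mathcal D$ and keep the modulus of this pairing bounded away from zero for large $\tau$.

Take $h_\tau$ from Lemma 3.4 for $\Phi$ and $F_0(\lambda)$, and take $g_\tau$ for $\Psi$ and $F_0(\bar\lambda)$. By (2.6) and (2.3), uniformly on $Z_\tau$,

$$(F_1(\lambda)h_\tau,g_\tau)_f=-\mu\lambda^{-1}\langle\mathcal N(\lambda)\Phi_\tau,\Psi_\tau\rangle+o(1).$$

By the derivative bound in (3.3), the regular symbol $F_0+F_2$ contributes only $O(\tau^{-2}\tau^{3/2})$ to $\Lambda_\tau$. After normalizing $h_\tau$ and $g_\tau$, we obtain

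$$\big|(\!(S(p_0h_\tau),p_1g_\tau)\!)_f\big|\ge c_1\tau^{-3/2}\quad\text{for all large }\tau.\tag{3.5}$$

It remains to show that the scheme misses this signal. Let $H(z)=zF(z)$. Lemma 2.2 and Cauchy's estimate for $F_1$ on a disc of radius $\frac12\operatorname{Re}z$ give

$$\|H'(z)\|\le C\Big(|z|^{-1}+\frac{|z|^{-1/2}}{\operatorname{Re}z}\Big)\qquad(\operatorname{Re}z\ge2).$$

Fix $K$, and let $\tau=Kk^{-1/2}$ and $\lambda=3+i\omega\in Z_\tau$. For small $k$, we have $|\lambda_k|\ge\tau/4$ and

$$\operatorname{Re}\lambda_k\ge\frac{1-\cos k\omega}k\ge\frac{K^2}4.$$

Therefore

$$\|(F^{(k)})'(\lambda)\|=\big\|\lambda^{-1}e^{-k\lambda}H'(\lambda_k)-\lambda^{-2}H(\lambda_k)\big\|\le C\big(K^{-2}\tau^{-3/2}+\tau^{-2}\big).$$

By (3.3) and Lemma 2.3 a),

$$\big|(\!(S_k(p_0h_\tau),p_1g_\tau)\!)_f\big|\le C_1K^{-2}\tau^{-3/2}+O(k),$$

with $C_1$ independent of $K$. We choose $K$ with $C_1K^{-2}\le c_1/2$ and subtract this bound from (3.5). □

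## 4 Optimal control problem

We consider two configurations.

**Configuration D** The control is distributed in the fluid: $Q=X$, and $B$ is the identity.

**Configuration A** The control drives finitely many actuators: $Q=L^2(I)^N$ and $Bq=\sum_{i=1}^Nq^ih^i$ with $h^i\in H_f$. This is the analogue of configuration C2 in [9] for square integrable actuators in the fluid.

Let $Q_{\rm ad}$ be defined by the componentwise bounds $q_a\le q\le q_b$. The control $\bar q$ minimizes

$$j(q)=\tfrac12\|SBq-v_d\|_X^2+\tfrac\alpha2\|q\|_Q^2$$

over $Q_{\rm ad}$, and $\bar q_k$ minimizes the functional $j_k$ with $S_k$ in place of $S$. Both exist and are unique by strong convexity. The optimality condition is

$$\bar q=P_{Q_{\rm ad}}\big(-\alpha^{-1}B^*S^*(SB\bar q-v_d)\big),\tag{4.1}$$

and its discrete counterpart shows that $\bar q_k$ is piecewise constant in time. From $j(\bar q)\le j(0)$, the boundedness of $S^*:X\to X^1$, and (4.1), we obtain

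$$\|\bar q\|_Q+\|\partial_t\bar q\|_Q\le C\|v_d\|_X.\tag{4.2}$$

We measure the error by

$$E_s(k)=\sup_{0\ne v_d\in X^s}\frac{\|\bar q-\bar q_k\|_Q}{\|v_d\|_{X^s}},$$

where $v_d$ is real.

**Theorem 4.1** *Let the extension property hold, let $0\le s<1/2$, and let $k$ be sufficiently small.*

*a) In both configurations, $E_s(k)\le Ck^{3/4+s/2}$.*

*b) If the geometry is smooth and $T<T_*$, then $E_s(k)\le Ck$ in both configurations. In configuration D, also $E_s(k)\ge ck$.*

*c) If $T>T^*$, then $E_s(k)\ge ck^{3/4+s/2}$ in configuration D.*

*d) Let $T>T^*$ and $Q_{\rm ad}=Q$. In configuration A with $N=1$, there are $h^1\in H_f$ and $v_d\in X$, independent of $k$, such that $\bar q\in H^1(I)$ but*

$$\limsup_{k\to0}\ k^{-3/4}|\ln k|\,\|\bar q-\bar q_k\|_{L^2(I)}=\infty.$$

*Proof* The two variational inequalities give $\alpha\|\bar q-\bar q_k\|_Q\le\|j'(\bar q)-j_k'(\bar q)\|_Q$, where

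$$j'(\bar q)-j_k'(\bar q)=B^*(S^*-S_k^*)(SB\bar q-v_d)+B^*S_k^*(S-S_k)B\bar q.$$

The upper bounds follow from (4.2) and Theorems 2.1 and 3.1.

For the lower bounds, let $R$ and $R_k$ be the linear maps $v_d\mapsto\bar q$ and $v_d\mapsto\bar q_k$ of the unconstrained problems. The constrained solution for $\varepsilon v_d$, divided by $\varepsilon$, is the projection of $Rv_d$ onto $\varepsilon^{-1}Q_{\rm ad}$ in the norm induced by $j''$. Since $q_a<0<q_b$, these sets increase to a dense subset of $Q$ as $\varepsilon\to0$. The projections thus converge to $Rv_d$, and the same holds for $R_k$. Hence

$$E_s(k)\ge\|R-R_k\|_{X^s\to Q}.$$

Complexification does not change this operator norm.

In configuration D, $S\ne0$, because every solenoidal field in $C_c^\infty(I\times\Omega_f)^d$ is a state. So there is $v_d\in X^s$ with $q=Rv_d\ne0$. Since $q\in X^1$ and $q(T)=0$, we have $\partial_tq\ne0$. The distance of $q$ from the piecewise constants is asymptotic to $k\|\partial_tq\|_X/\sqrt{12}$. This proves the lower bound in b).

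Now let $T>T^*$, and take $\tau,h_\tau,g_\tau$ from Theorem 3.2. Put $v_d=p_1g_\tau$. Let $f=p_0h_\tau$ in configuration D and $f=p_0$ in configuration A. The primitives of $p_0$ and $p_1$ are $O(\tau^{-1})$, and $\lambda F(\lambda)$ is bounded. Together with Theorem 2.1, this gives

$$\|SBf\|_X+\|S_kBf\|_X+\|S^*v_d\|_X+\|S_k^*v_d\|_X\le Ck^{1/2}.$$

Since $R=(\alpha+B^*S^*SB)^{-1}B^*S^*$, and similarly for $R_k$, both $Rv_d$ and $R_kv_d$ are $O(k^{1/2})$. Testing the optimality condition with $f$ yields

$$\alpha(f,Rv_d)_Q=(\!(SBf,v_d)\!)_f-(\!(SBf,SBRv_d)\!)_f.$$

The last term is $O(k)$, as is its discrete counterpart. Subtraction gives

$$\alpha(f,(R-R_k)v_d)_Q=(\!((S-S_k)Bf,p_1g_\tau)\!)_f+O(k).\tag{4.3}$$

Since $\|v_d\|_{X^s}\le C\tau^s\le Ck^{-s/2}$, Theorem 3.2 proves c).

For d), consider the functionals

$$l_k(h)=(\!((S-S_k)(p_0h),p_1g_\tau)\!)_f.$$

Their norms on the real space $H_f$ are at least $ck^{3/4}$. By the uniform boundedness principle, $k^{-3/4}|\ln k|\,|l_k(h^1)|$ is unbounded for some real $h^1$. For this actuator, (4.3) shows that $k^{-3/4}|\ln k|\,\|R-R_k\|_{X\to Q}$ is unbounded. A second application of the principle gives $v_d$, and (4.2) gives $\bar q\in H^1(I)$. □

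Combining Theorem 4.1 with Lemma 3.1 and returning to physical units, we obtain the explicit thresholds.

**Corollary 4.1** *Consider configuration D in a smooth geometry. If $\Gamma_f=\emptyset$ and $\Omega_f$ is convex, let $L_0=2\operatorname{dist}(\Gamma_i,\Gamma_s)$. If $\Gamma_s=\emptyset$ and $\Omega_s$ is convex with positive curvature, let $L_0$ be its minimal width. In either case,*

$$E_0(k)\asymp k\quad\text{for }T<L_0\sqrt{\rho_s/\mu},\qquad E_0(k)\asymp k^{3/4}\quad\text{for }T>L_0\sqrt{\rho_s/\mu}.$$

**Remark 4.1** By (4.2), the $H^1(I)$ regularity found in [9] persists in both configurations. Theorem 4.1 shows that it does not imply first order convergence of dG(0). After an echo, and for distributed controls, no assumption $v_d\in X^s$ with $s<1/2$ restores that order.

**Remark 4.2** We do not determine the order for $T_*\le T\le T^*$, which in Corollary 4.1 is a single value of $T$. We also claim no order reduction under the stronger assumptions of [9], where the actuators belong to $V_{\rm div}$ and $v_d\in H^1(I;V_f^*)\cap X$.

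## References

1. Barbu, V., Grujić, Z., Lasiecka, I., Tuffaha, A.: Existence of the energy-level weak solutions for a nonlinear fluid-structure interaction model. Contemp. Math. **440**, 55–82 (2007)
2. Bezdek, D., Bezdek, K.: Shortest billiard trajectories. Geom. Dedicata **141**, 197–206 (2009)
3. Boyer, F., Fabrie, P.: Mathematical Tools for the Study of the Incompressible Navier-Stokes Equations and Related Models. Springer (2013)
4. Brenner, P., Thomée, V.: On rational approximations of semigroups. SIAM J. Numer. Anal. **16**, 683–694 (1979)
5. Burman, E., Li, B., Tang, R.: Dynamic Ritz projection of finite element methods for fluid-structure interaction. arXiv:2502.16967
6. Dörich, B., Dörner, J.: Leapfrog Crank–Nicolson decoupling of wave–heat-type problems. arXiv:2610.09603
7. Du, Q., Gunzburger, M.D., Hou, L., Lee, J.: Analysis of a linear fluid-structure interaction problem. Discrete Contin. Dyn. Syst. **9**, 633–650 (2003)
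8. Du, Q., Gunzburger, M.D., Hou, L., Lee, J.: Semidiscrete finite element approximations of a linear fluid-structure interaction problem. SIAM J. Numer. Anal. **42**, 1–29 (2004)
9. Failer, L., Meidner, D., Vexler, B.: Optimal control of a linear unsteady fluid-structure interaction problem. J. Optim. Theory Appl. **170**, 1–27 (2016)
10. Guo, S., Richter, T.: A concurrent loosely coupled scheme for fluid-structure interaction with unconditional stability and optimal temporal and $L^2$ convergence. arXiv:2612.01683
11. Hörmander, L.: The Analysis of Linear Partial Differential Operators III. Springer (1985)
12. Lasiecka, I., Lions, J.-L., Triggiani, R.: Nonhomogeneous boundary value problems for second order hyperbolic operators. J. Math. Pures Appl. **65**, 149–192 (1986)
13. Lubich, C.: On the multistep time discretization of linear initial-boundary value problems and their boundary integral equations. Numer. Math. **67**, 365–389 (1994)
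14. McLean, W.: Strongly Elliptic Systems and Boundary Integral Equations. Cambridge University Press (2000)
15. Meidner, D., Vexler, B.: A priori error estimates for space-time finite element discretization of parabolic optimal control problems, Parts I and II. SIAM J. Control Optim. **47**, 1150–1177 and 1301–1329 (2008)
16. Melenk, J.M., Rieder, A.: On superconvergence of Runge–Kutta convolution quadrature for the wave equation. Numer. Math. **147**, 157–188 (2021)
17. Melrose, R.B., Sjöstrand, J.: Singularities of boundary value problems I, II. Comm. Pure Appl. Math. **31**, 593–617 (1978) and **35**, 129–168 (1982)
18. Moiola, A., Spence, E.A.: Is the Helmholtz equation really sign-indefinite? SIAM Rev. **56**, 274–312 (2014)
19. Muha, B.: A note on optimal regularity and regularizing effects of point mass coupling for a heat-wave system. arXiv:1403.3965
20. Peralta, G., Kunisch, K.: Analysis and finite element discretization for optimal control of a linear fluid–structure interaction problem with delay. IMA J. Numer. Anal. **40**, 140–206 (2020)
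21. Ralston, J.: Gaussian beams and the propagation of singularities. In: Studies in Partial Differential Equations, MAA Stud. Math. **23**, 206–248 (1982)
22. Zhang, X., Zuazua, E.: Long-time behavior of a coupled heat-wave system arising in fluid-structure interaction. Arch. Ration. Mech. Anal. **184**, 49–120 (2007)
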